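# Scheduling Status Updates with a Perfect Energy Forecast and a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with a battery of $B$ units harvests energy as a Poisson process of rate $\mu_H$ and sends status updates without feedback. We ask how small the Age of Information can be when all energy arrival times are known in advance. For the lossless channel we find the optimal age distribution in closed form for every $B$. With a unit battery the minimum average age is $\mu_H^{-1}\sum_{k\ge0}k!/(k+2)^{k+1}\approx0.657/\mu_H$, against $0.901/\mu_H$ without a forecast. For independent erasures with success probability $p$, we find the sharp first correction to the infinite-battery age when $B\sqrt p\gg\log B$, and to the zero-wait age when $B\sqrt p\ll1$. On the lossless channel, one extra battery unit replaces the forecast for any single age deadline. For the average age, the battery must grow by a factor of at least $\sqrt6-o(1)$ as $B\to\infty$.

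## I. Introduction

The *Age of Information* at a monitor is the time since the generation of the newest update it holds [1]. For a sensor powered by harvesting, the age depends on when the available energy is spent [2], [3].

Bacinoglu and Uysal-Biyikoglu [4] posed this problem for a finite battery and an erasure channel without feedback. With Poisson arrivals, a unit battery and no erasures, their optimal threshold policy has average age $0.901/\mu_H$. It deliberately loses energy, sending only one update per $1.307$ arrivals. For general $B$ they proved the lower bound $1/(2p\mu_H)$, which a constant threshold approaches when $B=\infty$ and $p=1$.

For the lossless channel, Wu, Yang and Wu [5] found the same unit-battery threshold, and a policy within $O(\log^2B/B^2)$ of the infinite-battery age. Energy-dependent thresholds were proved optimal among causal policies in [6], [7], where the optimum for general $B$ is obtained numerically. With erasures and no feedback, the infinite-battery optimum is $(2-p)/(2p\mu_H)$ [8], and the unit battery was studied in [9]. Offline schedules for a given arrival sequence were constructed in [2], [10].

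We ask how much of the age in the model of [4] is due to the small battery, and how much to ignorance of future arrivals. To separate the two, we reveal the arrival times to the scheduler and keep the erasures hidden. To our knowledge, the resulting optimum has not been evaluated for any finite battery.

Our tools have precedents. The taut string, which minimizes all convex costs of its slope at once, is classical [11] and is familiar in energy harvesting [12]. The dual quantity in Lemma 2 is a form of truncated variation [13]. Proposition 1 is a classical finite-dam calculation involving Erlang's M/D/1 function [14]. The closest results concern following a Wiener process within a strip of width $b$. There the least mean squared speed is $\pi^2/b^2$ for causal pursuit [15]. For the taut string, Lifshits and Podchishchailov [16] found the slope distribution and the value $\pi^2/(6b^2)$. The same constants appear in our large-battery limits, although our proofs do not use these results.

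The main contribution is the exact optimal age distribution for Poisson arrivals, $p=1$ and every $B$ (Theorem 1). It is the lower envelope of the age tails of a family of constant-threshold policies, and a forecast lets one schedule attain the whole envelope. Theorem 2 gives explicit bounds on its mean. For $p<1$ we do not obtain an exact formula. Theorems 3 and 4 give sharp corrections for $B\sqrt p\gg\log B$ and $B\sqrt p\ll1$, and the range between them remains open. Corollary 2 expresses the value of a forecast in battery units for $p=1$.

## II. System Description

Energy units arrive at times $a_1<a_2<\cdots$, with $a_1>0$, $a_k\to\infty$ and counting process $N_H(t)$. Put $a_0=0$ and $G_k=a_k-a_{k-1}$. The battery holds $B\ge1$ units and starts empty. A unit that finds it full is lost.

A *schedule* is a sequence of update instants $t_1\le t_2\le\cdots$, each consuming one stored unit. Put $t_0=0$ and $X_k=t_k-t_{k-1}$. An update is delivered instantly with probability $p\in(0,1]$ and erased with probability $q=1-p$, independently of everything else. There is no feedback.

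The age $\Delta(t)$ starts at zero, grows at unit rate, and returns to zero at each delivery. Its conditional mean given the schedule is the estimated age $\hat\Delta(t)$ of [4]. This grows at unit rate and is multiplied by $q$ at each update. The average age is

$$\bar\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\hat\Delta(t)\,dt .$$

A scheduler *with a forecast* may use the entire sequence $(a_k)$. If an update coincides with an arrival, it may order the two events either way. A *causal* scheduler uses stopping times of the arrival history, possibly with independent randomization, and an arrival precedes a simultaneous update. Under Poisson arrivals of rate $\mu_H$, the infima of $\bar\Delta$ over the two classes are denoted by $\bar\Delta^\circ_B(\mu_H,p)$ and $\bar\Delta^*_B(\mu_H,p)$, respectively.

The threshold policies of [4] are causal. They update when $\hat\Delta(t)\ge\tau_m$, where $m\ge1$ is the stored energy.

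## III. Minimizing Average Age with a Forecast

We begin with statements that hold for every arrival sequence.

**Definition 1.** A nondecreasing sequence $(t_k)$ is *conserving* if

$$a_k\le t_k\le a_{k+B}\qquad\text{for all }k\ge1. \tag{1}$$

**Lemma 1.** *With a forecast, every conserving sequence is a feasible schedule and loses no energy. Every schedule can be made conserving by inserting updates, and this does not increase the age.*

*Proof.* Given (1), order the events so that update $k$ follows arrival $k$ and precedes arrival $k+B$. The stored energy then stays in $[0,B]$.

Given any schedule, insert an update just ahead of each lost arrival. The battery is still full after that arrival, so the remaining updates stay feasible. No energy is now lost, which forces (1). If the original updates keep their erasure outcomes, the age can only decrease. ∎

The convention on ties does not affect the infimum. Moving each $t_k$ strictly below $a_{k+B}$, by at most $2^{-k}$, changes no long-run average.

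Let $\Pi_k(y)=\min\{\max\{y,a_k\},a_{k+B}\}$.

**Definition 2.** Start from the zero-wait schedule $t_k=a_k$, and repeatedly replace all $t_k$, $k\ge1$, by $\Pi_k((t_{k-1}+t_{k+1})/2)$. The limit is the *taut schedule*.

The iteration preserves coordinatewise order, and its first step lowers no coordinate. Hence the iterates increase to a limit within (1). Each iterate is nondecreasing in $k$, because $\Pi_k(y)$ is nondecreasing in both $k$ and $y$. The limit is therefore conserving. As a fixed point of the iteration, it satisfies

$$X_k<X_{k+1}\Rightarrow t_k=a_{k+B},\qquad X_k>X_{k+1}\Rightarrow t_k=a_k. \tag{2}$$

**Definition 3.** For $x>0$, the *$x$-deadline schedule* is given by $t_k=\Pi_k(t_{k-1}+x)$.

This schedule is also conserving, and

$$X_k<x\Rightarrow t_k=a_{k+B},\qquad X_k>x\Rightarrow t_k=a_k. \tag{3}$$

**Remark 1.** For $p=1$, a causal sensor with $B+1$ battery units produces the $x$-deadline schedule by using $\tau_1=\cdots=\tau_B=x$ and $\tau_{B+1}=0$. Its $k$th update occurs at $\max\{t_{k-1}+x,a_k\}$, unless the battery fills first at time $a_{k+B}$.

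For $p=1$, the time in $[0,t_n]$ during which the age exceeds $x$ is

$$V(x,n)=\sum_{k\le n}(X_k-x)^+ .$$

We compare it with a quantity that depends only on the arrivals:

$$L_B(x,n)=\max\sum_{(i,j]}\big[a_j-a_{i+B}-(j-i)x\big].$$

The maximum is over families, possibly empty, of disjoint integer blocks $(i,j]\subseteq(0,n]$.

**Lemma 2.** *Every conserving schedule has $V(x,n)\ge L_B(x,n)$. The taut schedule and the $x$-deadline schedule both have*

$$V(x,n)\le L_B(x,n)+a_B+(a_{n+B}-a_n).$$

*Proof.* By (1), each block satisfies

$$\sum_{k\in(i,j]}(X_k-x)=t_j-t_i-(j-i)x\ \ge\ a_j-a_{i+B}-(j-i)x. \tag{4}$$

Summing over disjoint blocks proves the first claim.

For the taut schedule, take as blocks the maximal runs in $(0,n]$ on which $X_k>x$. For the deadline schedule, take the maximal runs on which $X_k\ge x$, delete their trailing indices with $X_k=x$, and discard empty runs. In both cases the left sides of (4) sum to $V(x,n)$.

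By (2) or (3), each such block has $t_i=a_{i+B}$ unless $i=0$, and $t_j=a_j$ unless $j=n$. Thus (4) is an equality apart from these two exceptions. They contribute at most $a_B$ and $a_{n+B}-a_n$, respectively. ∎

### A. Poisson Arrivals

From now on the arrivals are Poisson. All ages scale as $1/\mu_H$, so the proofs take $\mu_H=1$. A *penalty* is a nondecreasing, left-continuous function $f$ of polynomial growth with $f(0)=0$.

**Lemma 3.** *For a conserving schedule, almost surely $t_n/n\to1$ and $\max_{k\le n}X_k=O(\log n)$. Every moment of $\Delta(t)$ is bounded uniformly in $t$. If constants $c_1,c_2$ satisfy*

$$c_1\le\liminf_n\frac1n\int_0^{t_n}\hat\Delta\,dt\le\limsup_n\frac1n\int_0^{t_n}\hat\Delta\,dt\le c_2\quad\text{a.s.},$$

*then $c_1\le\bar\Delta\le c_2$. For $p=1$ the same implication holds for the average of any penalty $f(\Delta)$.*

*Proof.* The first claims follow from (1), the strong law, and $G_k=O(\log k)$ a.s.

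By (1), the $j$th most recent update is no older than the $(B+j)$th most recent arrival. So $\Delta(t)$ is stochastically dominated by a sum of $B+K$ unit exponentials, where $K$ is an independent geometric variable of parameter $p$. This bounds the moments and makes the time averages uniformly integrable.

Since $t_n/n\to1$ and the integrands are nonnegative, the assumed bounds hold for time averages along all $T\to\infty$. Fatou's lemma and uniform integrability transfer them to expectations. ∎

Define

$$F_B(x)=\sum_{k=0}^{B}\frac{\big(-(B+1-k)x\big)^k}{k!}\,e^{(B+1-k)x},\qquad J_B=\int_0^\infty\frac{dx}{F_B(x)} .$$

For example, $F_1(x)=e^{2x}-xe^x$ and $F_2(x)=e^{3x}-2xe^{2x}+\tfrac12x^2e^x$.

**Proposition 1.** *For $\mu_H=1$, almost surely $L_B(x,n)/n\to1/F_B(x)$ for all $x>0$.*

*Proof.* Fix $x$ and put $c=B+1$. Let $\Phi(z)=0$ for $z<0$, and

$$\Phi(z)=\sum_{0\le k\le z}\frac{(-x(z-k))^k}{k!}e^{x(z-k)}\qquad(z\ge0).$$

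Then $\Phi$ is continuous on $[0,\infty)$, with $\Phi(0)=1$ and $\Phi(c)=F_B(x)$. Away from the integers, $\Phi'(z)=x\Phi(z)-x\Phi(z-1)$. Hence

$$\Phi(z)=1+x\int_{z-1}^z\Phi(y)\,dy\qquad(z\ge0). \tag{5}$$

Run the $x$-deadline schedule with $p=1$. Let $E(t)$ be the stored energy, and set

$$Z(t)=E(t)+(1-\Delta(t)/x)^+ .$$

An update sent when the age reaches $x$ leaves $Z$ unchanged. An arrival, together with any update it triggers, moves $Z$ to $\min\{Z+1,c\}$. Between arrivals, $Z$ decreases at rate $1/x$ until it reaches zero. Apart from isolated instants, $Z=0$ exactly when $\Delta>x$.

Let $h(z)=x\int_{c-z}^c\Phi(y)\,dy$. For $0<z\le c$, the generator of $Z$ applied to $h$ is

$$-\frac{h'(z)}x+h(\min\{z+1,c\})-h(z)=-\Phi(c-z)+x\int_{c-z-1}^{c-z}\Phi(y)\,dy=-1.$$

Since $h$ is bounded and $h(0)=0$, Dynkin's formula shows that $h(z)$ is the mean time to reach zero from $z$.

Each stay at zero has mean length $1$ and ends with a jump to $1$. By (5), a full cycle has mean length $1+h(1)=\Phi(c)$. The renewal-reward theorem gives $V(x,n)/n\to1/F_B(x)$ a.s., and Lemma 2 gives the same limit for $L_B(x,n)/n$. One null set serves all $x$, because $L_B$ is monotone in $x$ and the limit is continuous. ∎

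**Theorem 1.** *Let $p=1$ and $B\ge1$.*

*(i) Under any schedule, almost surely, for all $x>0$,*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbf 1\{\Delta(t)>x\}\,dt\ \ge\ \frac1{F_B(\mu_Hx)} .$$

*(ii) Under the taut schedule, almost surely, the limit exists and equality holds for all $x>0$.*

*(iii) The taut schedule minimizes the long-run expected average of every penalty $f$, and the minimum is $\int_{[0,\infty)}df(x)/F_B(\mu_Hx)$. In particular,*

$$\bar\Delta^\circ_B(\mu_H,1)=\frac{J_B}{\mu_H}.$$

*Proof.* By Lemma 1 it suffices to consider conserving schedules. Parts (i) and (ii) follow from Lemma 2, Proposition 1 and $t_n/n\to1$.

For (iii), write

$$\frac1n\int_0^{t_n}f(\Delta(t))\,dt=\int_{[0,\infty)}\frac{V(x,n)}n\,df(x).$$

By Fatou's lemma, the lower limit is at least $\int df/F_B$.

For the taut schedule, bounded convergence applies on each $[0,M]$. Put $H_k=a_{k+B}-a_{k-1}\ge X_k$. The integral over $(M,\infty)$ is at most

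$$\frac1n\sum_{k\le n}H_kf(H_k)\mathbf 1\{H_k>M\}.$$

By the ergodic theorem this converges a.s. to a constant, which tends to zero as $M\to\infty$. So the whole integral converges a.s. to $\int df/F_B$. Lemma 3 completes the proof. ∎

**Corollary 1.** *For a unit battery and $p=1$,*

$$\mu_H\bar\Delta_1^\circ(\mu_H,1)=\int_0^\infty\frac{dx}{e^{2x}-xe^x}=\sum_{k=0}^\infty\frac{k!}{(k+2)^{k+1}}\approx0.6566 .$$

*Proof.* Expand the integrand as $\sum_kx^ke^{-(k+2)x}$ and integrate term by term. ∎

A forecast thus improves on the zero-wait age $1/\mu_H$ by $34\%$, where the best causal policy gains $10\%$. The taut schedule also uses every energy unit, so the slowdown by $1.307$ found in [4] disappears when the arrivals are known.

Next we bound $J_B$ for general battery size.

**Theorem 2.** *For every $B\ge1$,*

$$\frac{\pi^2}{12(B+2)^2}\ \le\ J_B-\frac12\ \le\ \frac{\pi^2}{12(B+1)^2}+\frac{\pi^4}{540(B+1)^4}.$$

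*Proof.* Write $x=x(\theta)=\theta/(1-e^{-\theta})$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$, with $x(0)=1$. For $\theta\ne0$, the function

$$U_s(z)=\frac{e^{\theta(z+s)}-1}{x-1}$$

satisfies (5) and has the sign of $z+s$. Hence $U_0\le\Phi\le U_1$ on $[-1,0)$.

Let $d$ be either $\Phi-U_0$ or $U_1-\Phi$. By (5), its negative part obeys $d^-(z)\le x\int_0^zd^-$ for $z\ge0$, so it vanishes by Gronwall's inequality. Therefore $U_0(B+1)\le F_B(x)\le U_1(B+1)$. With $g_B(x)=1/F_B(x)-(1-x)^+$, this reads

$$\frac{|x-1|}{e^{(B+2)|\theta|}-1}\le g_B(x)\le\frac{|x-1|}{e^{(B+1)|\theta|}-1}. \tag{6}$$

Now $x(\theta)=1+\theta/2+\chi(\theta)$, where

$$\chi(\theta)=\frac\theta2\coth\frac\theta2-1=\sum_{j\ge1}\frac{2\theta^2}{\theta^2+4\pi^2j^2}.$$

The series gives $0\le\chi\le\theta^2/12$ and $0\le\chi'\le\theta/6$ for $\theta\ge0$. Pairing $\theta$ with $-\theta$ gives, for $m>0$ and $0<\Theta\le\infty$,

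$$\int_{x(-\Theta)}^{x(\Theta)}\frac{|x-1|\,dx}{e^{m|\theta|}-1}=\int_0^\Theta\frac{\theta/2+2\chi\chi'}{e^{m\theta}-1}\,d\theta,\qquad0\le2\chi\chi'\le\frac{\theta^3}{36}. \tag{7}$$

Finally, $J_B-\frac12=\int_0^\infty g_B$. Apply (6) and (7) with $\Theta=\infty$, using $\int_0^\infty\frac{y\,dy}{e^y-1}=\frac{\pi^2}6$ and $\int_0^\infty\frac{y^3dy}{e^y-1}=\frac{\pi^4}{15}$. ∎

### B. Packet Erasures

For a conserving schedule, let $\xi_k/p$ be the estimated age just before update $k$, and put $\xi_0=0$ and $u_k=\sum_{j\le k}\xi_j$. Then

$$\xi_k=q\xi_{k-1}+pX_k,\qquad u_k=qu_{k-1}+pt_k=t_k-\frac qp\,\xi_k. \tag{8}$$

The area under $\hat\Delta$ between updates $k-1$ and $k$ is $(\xi_k^2-q^2\xi_{k-1}^2)/(2p^2)$. Since $\xi_n\le\max_{k\le n}X_k$, Lemma 3 gives, almost surely,

$$\int_0^{t_n}\hat\Delta\,dt=\frac{2-p}{2p}\sum_{k\le n}\xi_k^2+o(n),\qquad\frac1n\sum_{k\le n}\xi_k\to1. \tag{9}$$

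Write $\alpha_k$ and $u_k^0$ for $\xi_k$ and $u_k$ under the zero-wait schedule. Extend $(G_k)$ to a two-sided i.i.d. sequence. Then $\alpha_k$ differs by a geometrically vanishing amount from the stationary sequence $p\sum_{j\ge0}q^jG_{k-j}$, which has mean $1$ and variance $p/(2-p)$. We use this stationary version when applying the ergodic theorem and taking expectations.

**Theorem 3.** *The taut schedule has $\bar\Delta\le(2-p)J_B/(p\mu_H)$ for all $B$ and $p$. For $B\ge2$ and $0<p\le1$,*

$$\bar\Delta_B^\circ(\mu_H,p)=\frac{2-p}{2p\mu_H}\left[1+\frac{\pi^2}{6B^2}+O\!\left(\frac{\log B}{B^3\sqrt p}\right)\right],$$

*with an absolute implied constant. The taut schedule, which does not depend on $p$, satisfies the same expansion.*

*Proof.* By convexity, $\xi_k^2\le q\xi_{k-1}^2+pX_k^2$, so $\sum_{k\le n}\xi_k^2\le\sum_{k\le n}X_k^2$. For the taut schedule, the proof of Theorem 1 gives $n^{-1}\sum_{k\le n}X_k^2\to2J_B$ a.s. The upper bounds now follow from (9), Lemma 3 and Theorem 2.

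For the lower bound, take any conserving schedule. We compare it with a lossless system whose battery is larger by

$$\kappa=\lceil24\,p^{-1/2}\log B\rceil .$$

By (1), (8) and induction, $u^0_k\le u_k\le u^0_{k+B}$. Put $r_k=(|\alpha_k-1|/p-\kappa/4)^+$.

Fix $x\ge1/2$, and choose a maximizing family for $L_{B+\kappa}(x,n)$ whose terms are all positive. For a block $(i,j]$ in it, positivity gives $l:=i+\kappa+B<j$. Then

$$\begin{aligned}
\sum_{k=i+\kappa+1}^{j}(\xi_k-x)&\ge u_j^0-u_l^0-(j-i-\kappa)x\\
&=\big[a_j-a_l-(j-i)x\big]+\kappa x-\frac qp(\alpha_j-\alpha_l)\\
&\ge\big[a_j-a_l-(j-i)x\big]-r_j-r_l .
\end{aligned}$$

The indices $l$ and $j$ are distinct members of the block. Summing over blocks gives

$$\sum_{k\le n}(\xi_k-x)^+\ge L_{B+\kappa}(x,n)-\sum_{k\le n}r_k. \tag{10}$$

To bound the last sum, use $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. It gives $\log\mathbb Ee^{s(\alpha_k-1)}\le s^2p$ when $|s|p\le1/2$. Taking $s=\pm1/(2\sqrt p)$ yields $\mathbb Ee^{|\alpha_k-1|/(2\sqrt p)}\le3$. Hence

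$$\mathbb Er_k\le\frac6{\sqrt p}\,e^{-\kappa\sqrt p/8}\le\frac6{B^3\sqrt p}.$$

For $y\ge0$ we have

$$\tfrac12(y-1)^2=\int_0^\infty\big[(y-x)^+-(y-x)\mathbf 1\{x<1\}\big]dx,$$

and the integrand is nonnegative. Restrict the integral to $I=[x(-1),x(1)]$, which has length $1$ and lies above $1/2$. Average over $y=\xi_1,\dots,\xi_n$. By (9), (10), Proposition 1 and Fatou's lemma,

$$\liminf_n\frac1{2n}\sum_{k\le n}(\xi_k-1)^2\ge\int_Ig_{B+\kappa}(x)\,dx-\frac6{B^3\sqrt p}\quad\text{a.s.}$$

By (6) and (7) with $\Theta=1$, the integral is at least

$$\frac{\pi^2}{12(B+\kappa+2)^2}-O(e^{-B})\ \ge\ \frac{\pi^2}{12B^2}-O\!\left(\frac{\kappa}{B^3}\right).$$

Since $n^{-1}\sum\xi_k^2=1+n^{-1}\sum(\xi_k-1)^2+o(1)$, the lower bound follows from (9) and Lemmas 1 and 3. ∎

When the channel is very lossy, the natural reference is the zero-wait age $1/(p\mu_H)$.

**Theorem 4.** *For $B\ge1$ and $0<p\le1$, with an absolute implied constant,*

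$$\mu_H\bar\Delta_B^\circ(\mu_H,p)=\frac1p-B\sqrt{\frac p{2\pi}}+O(B^2p).$$

*Proof.* For a conserving schedule, the delay $w_k=t_k-a_k$ lies in $[0,S_k]$, where $S_k=a_{k+B}-a_k$. Put $v_k=u_k-u_k^0$. By (8),

$$v_k=qv_{k-1}+pw_k,\qquad\xi_k=\alpha_k+p(w_k-v_{k-1}).$$

Define

$$\beta_k=p\sum_{j\ge0}q^jG_{k+1+j},\qquad D_k=\beta_k-\alpha_k,\qquad R_k=\frac{v_k(q\alpha_k+\beta_k)}p .$$

From $q\alpha_{k-1}+\beta_{k-1}=\alpha_k+q\beta_k$ we obtain

$$(2-p)\alpha_k(w_k-v_{k-1})=-w_kD_k+R_k-R_{k-1}.$$

Expanding $\xi_k^2$ and summing over $k\le n$ therefore gives

$$\frac{2-p}{2p}\sum\xi_k^2=\frac{2-p}{2p}\sum\alpha_k^2-\sum w_kD_k+\frac{p(2-p)}2\sum(w_k-v_{k-1})^2+R_n. \tag{11}$$

The first term on the right is $n/p+o(n)$, and $R_n=O(\log^2n)$ a.s. Since $w_k,v_k\ge0$ and $\sum v_k^2\le\sum w_k^2$, the third term lies between $0$ and

$$2p\sum S_k^2=2pB(B+1)n+o(n).$$

Also $w_kD_k\le S_kD_k^+$. With $\Gamma=\mathbb E[S_0D_0^+]$, every schedule thus has $\bar\Delta\ge1/p-\Gamma$.

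For achievability, take $t_k=a_{m(k)}$, where

$$m(k)=\min\big\{k+B,\ \inf\{m\ge k:D_m\le0\}\big\}.$$

This sequence is nondecreasing and conserving. It has $w_kD_k=S_kD_k^+$ unless $D_k>0\ge D_m$ for some $m\in(k,k+B)$. In every case,

$$w_kD_k\ge S_kD_k^+-S_k\sum_{j=k+1}^{k+B}|D_j-D_{j-1}|.$$

Here $D_j-D_{j-1}=p(\beta_j+\alpha_{j-1}-2G_j)$ has $L^2$ norm at most $\sqrt6\,p$. By the Cauchy–Schwarz inequality, the subtracted term has mean $O(B^2p)$. So (11) gives $\bar\Delta\le1/p-\Gamma+O(B^2p)$.

It remains to evaluate $\Gamma$. We have

$$D_0=p\sum_{j\ge0}q^j(G_{1+j}-G_{-j}).$$

The sum of the first $B$ terms has $L^2$ norm at most $p\sqrt{2B}$, and the remainder is independent of $S_0$. Since $S_0$ has mean and variance $B$,

$$|\Gamma-B\,\mathbb ED_0^+|\le\sqrt2\,Bp .$$

The difference of two independent unit exponentials has the law of a centered Gaussian with random variance $2G$, where $G$ is a unit exponential. Both have characteristic function $1/(1+s^2)$. Thus $D_0$ has the law of a centered Gaussian with random variance $Q=2p^2\sum_{j\ge0}q^{2j}G_j$, and $\mathbb ED_0^+=\mathbb E\sqrt Q/\sqrt{2\pi}$.

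Finally, $\mathbb EQ=2p/(2-p)$ and $\operatorname{Var}Q\le4p^3$. Hence

$$\big|\mathbb E\sqrt Q-\sqrt{\mathbb EQ}\,\big|\le\sqrt{\operatorname{Var}Q/\mathbb EQ}\le2p,$$

and $\Gamma=B\sqrt{p/(2\pi)}+O(Bp)$. ∎

### C. Trading the Forecast for Storage

We return to $p=1$. Table I compares $J_B$ with the causal optima computed in [7]. A unit battery with a forecast does better than two units without one, and two units with a forecast do better than four without.

**Table I.** Minimum average age for $\mu_H=1$ and $p=1$.

| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Causal [7] | 0.90 | 0.72 | 0.64 | 0.604 |
| With a forecast | 0.657 | 0.575 | 0.544 | 0.529 |

The comparison for large $B$ needs an auxiliary causal bound. It is the counterpart of the Brownian pursuit bound in [15], and its test function comes from the tangent rule found there.

**Proposition 2.** $\displaystyle\liminf_{B\to\infty}B^2\big(\mu_H\bar\Delta_B^*(\mu_H,1)-\tfrac12\big)\ge\pi^2/2$.

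*Proof.* Complete a causal schedule as in Lemma 1. The update instants remain stopping times, and $E_k=N_H(t_k)-k$ lies in $[0,B]$.

Fix $\gamma\in(0,\pi)$ and put $\omega=\gamma/B$. Implied constants may depend on $\gamma$. Let

$$\psi(z)=-2\log\cos\big(\omega(z-B/2)\big)\qquad(0\le z\le B).$$

Extend $\psi$ to a $C^2$ function with constant second derivative on each side of this interval. Then $\psi''$ is positive, is $O(B^{-2})$, and has Lipschitz constant $O(B^{-3})$. On $[0,B]$ we have $\psi'=O(1/B)$ and $\psi''/2-(\psi')^2/4=\omega^2$.

Condition on the history at $t_{k-1}$. Write $m=E_{k-1}$, $Y=E_k-m$ and $\delta^2=\mathbb E(X_k-1)^2$, and let

$$\rho(y)=\psi(m+y)-\psi(m)-\psi'(m)y\ge0.$$

Optional stopping gives $\mathbb EY=\mathbb EX_k-1$. Therefore

$$\mathbb E\big[(X_k-1)^2+\psi(E_k)-\psi(m)\big]\ge\delta^2-|\psi'(m)|\delta+\mathbb E\rho(Y). \tag{12}$$

If $\delta\ge|\psi'(m)|+\omega$, the right side is at least $\omega^2$.

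Otherwise $\delta=O(1/B)$. Let $Y_0+1$ be the number of arrivals in $(t_{k-1},t_{k-1}+1]$. The compensated Poisson increment between the times $t_{k-1}+1$ and $t_k$ has second moment $\mathbb E|X_k-1|\le\delta$. So $\|Y-Y_0\|_2\le\sqrt\delta+\delta$. Since $\rho'(y)=O(|y|/B^2)$,

$$\mathbb E\rho(Y)=\mathbb E\rho(Y_0)+O(B^{-5/2})=\psi''(m)/2+O(B^{-5/2}).$$

Minimizing over $\delta$ shows that the right side of (12) is at least $\omega^2-O(B^{-5/2})$.

Now fix $B$, take expectations in (12), and sum over $k\le n$. Since $\mathbb Et_n\ge n$,

$$\mathbb E\int_0^{t_n}\Delta\,dt=\frac12\,\mathbb E\sum_{k\le n}X_k^2\ge\frac n2\big(1+\omega^2-O(B^{-5/2})\big)-O(1).$$

By Lemma 3 and the Cauchy–Schwarz inequality, replacing the upper limit $t_n$ by $n$ loses at most a constant times $\int_n^\infty\Pr(a_{n+B}>t)^{1/2}dt$. A fourth-moment bound shows that this is $O(\sqrt n)$. Divide by $n$, and let $n\to\infty$, then $B\to\infty$, then $\gamma\uparrow\pi$. ∎

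**Corollary 2.** *Let $p=1$.*

*(i) For each deadline $x>0$, a causal threshold policy with $B+1$ battery units exceeds age $x$ for no larger a long-run fraction of time than any schedule with $B$ units and a forecast.*

*(ii) If $\bar\Delta^*_{B'}(\mu_H,1)\le\bar\Delta^\circ_B(\mu_H,1)$, then $B'\ge(\sqrt6-o(1))B$ as $B\to\infty$.*

*Proof.* The policy of Remark 1 attains the bound in Theorem 1(i), by the proof of Proposition 1. This gives (i).

For (ii), the hypothesis implies $J_{B'}\le J_B$, so $B'\to\infty$ by Theorem 2. Proposition 2 and Theorem 2 then give

$$\frac{\pi^2-o(1)}{2B'^2}\le\frac{\pi^2+o(1)}{12B^2}. \qquad ∎$$
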